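# Partial Identification with an Irreversible Proxy: The Cost of Improving on Manski's Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proxy $W$ of a latent confounder $U$ identifies a causal effect when the transition matrix $P(W\mid U)$ is known and reversible. Otherwise the effect ranges over an interval whose endpoints solve a non-convex sum-of-ratios program. We determine how much computation is needed to obtain an informative bound from this program. Suppose the matrix is known and has rank $r$, and let $\ell$ be the length of the tight interval. We give an algorithm that returns valid bounds of any fixed accuracy in time $\dim(U)^{O(1+r\ell)}$, up to a polynomial factor. This exponent is essentially optimal. For a proxy with $m$ values, it is NP-hard to improve on Manski's bound at all, even when $\ell\le m^{-1+\varepsilon}$. When $\ell\le m^{-\gamma}$, doing so takes time $\exp(m^{1-\gamma\pm o(1)})$ under the randomized Exponential Time Hypothesis. The algorithm rests on a stability inequality, which also yields a necessary and sufficient condition for point identification. Under a positivity margin, the best polynomial-time bound is longer than the tight one by a factor $\Theta(\log m)$. If the matrix is only known to lie between two given matrices, it is NP-hard to tell a point-identified effect from one that fills Manski's interval.

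**Keywords:** Causality; Partial identification; Proxy variables; Fractional programming; Hardness of approximation

## 1 Introduction

Observational studies often record a noisy proxy $W$ in place of the confounder $U$ of a treatment $X$ and an outcome $Y$. The theory of such proxies has two branches.

In the single-proxy scenario, Kuroki and Pearl [2] recover the effect by inverting a known matrix $P(W\mid U)$. Vollmer, Pfister and Weichwald [3] extend this to every known and complete error mechanism. In the double-proxy scenario, a second proxy replaces knowledge of the mechanism, but rank or completeness conditions remain [4]. Ghassami et al. [5] drop completeness and derive bounds from bridge functions.

Zhang [1] asked what one proxy gives when $P(W\mid U)$ is irreversible or only partially observed. That paper writes the bound as a sum-of-ratios program and solves it by a branch-and-bound method, PI-SFP. Its guaranteed error after $n$ iterations is of order $n^{-c/\dim(U)}$. General polynomial-programming methods [6] also converge, without a polynomial time guarantee. Sums of ratios are NP-hard in general [8], as is general causal reasoning [9].

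None of these results says whether a good valid bound can be computed quickly. An analyst may not need the exact endpoints. But if the data confine the effect to a short interval, one would like to certify something better than the bound available with no proxy. We determine when this is possible.

Section 2 states the problem and the contributions. Section 3 gives the stability inequality. Section 4 describes the algorithm, and Section 5 shows that it is optimal. Section 6 treats positivity and partial observability. The main proofs are in the appendices.

## 2 Preliminaries

Let $X$ and $Y$ be binary, and put $d=\dim(U)$ and $m=\dim(W)$. The graph has the edges $U\to W$, $U\to X$, $U\to Y$ and $X\to Y$. Write $A=P(W\mid U)$, and call $A$ *reversible* if it has rank $d$. As in [1], the back-door formula reads

$$
f(Y_x=y)=f(y,X=x)+\sum_{u=1}^d\frac{\theta_u\,\omega_u}{\psi_u},\tag{1}
$$

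where $\theta_u=f(y,u,X=x)$, $\psi_u=f(u,X=x)$ and $\omega_u=f(u,X\ne x)$. Without a proxy one has Manski's interval [7],

$$
I_0=\big[f(y,X=x),\ f(y,X=x)+f(X\neq x)\big].
$$

There are two obstacles to a better bound. First, the ratios in (1) might vary widely while their sum stays almost constant. A short interval would then have no simple certificate. Second, NP-hardness of the exact endpoints says nothing about coarse bounds, so a lower bound must separate a very short interval from all of $I_0$.

Our contributions are as follows, where $\ell$ is the length of the tight interval.

- We show that the first obstacle does not occur. A short interval forces the individual ratios to be nearly identified (Theorem 1). This characterizes point identification without reversibility (Corollary 1).
- We give an algorithm whose exponent is $r\ell$, and a matching lower bound (Theorems 2 and 3). This is the main result.
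- We show how the answer changes with stronger or weaker prior knowledge (Theorems 4 and 5).

**Table 1.** When can a polynomial-time valid bound improve on $I_0$? Here $f(X\ne x)=1/2$.

| Knowledge of $P(W\mid U)$ | Possible if | Hard even if |
|---|---|---|
| Known, with a constant positivity margin | $\ell\le c/\log m$ | $\ell\le C/\log m$ |
| Known | $\ell\le c/m$ | $\ell\le m^{-1+\varepsilon}$ |
| Entrywise bounds | no guarantee | $\ell=0$ |

## 3 A stability framework for partial identification

### 3.1 Definitions and assumptions

Number the four cells of $(X,Y)$ as $(x,y)$, $(x,y')$, $(x',y)$, $(x',y')$, where $x'\neq x$ and $y'\neq y$. For cell $c$, let $p_c\in\mathbb R^m$ be the observed vector $f(W,c)$, and let $z_c\in\mathbb R^d$ be the latent vector $f(U,c)$. Then $\theta=z_1$, $\psi=z_1+z_2$ and $\omega=z_3+z_4$. Inputs to algorithms are rational, and vector inequalities are entrywise.

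**Assumption 1 (partial observability [1]).** We know matrices with $\underline A\le A\le\overline A$. We say that $A$ is *known* if $\underline A=\overline A$.

Define

$$
Q_c=\{v\ge0:\ \mathbf 1^Tv=\mathbf 1^Tp_c,\ \ \underline Av\le p_c\le\overline Av\},\qquad Q=Q_1\times Q_2\times Q_3\times Q_4 .
$$

Put $\Omega=Q_3+Q_4$ and $Q^+=\{z\in Q:\psi>0\}$. Let $r$ be the dimension of the span of $\mathbf 1^T$ and the rows of $\underline A$ and $\overline A$. If $A$ is known, then $r=\operatorname{rank}A$.

**Assumption 2.** $Q^+$ is not empty.

This only ensures that (1) is defined. No lower bound on $\psi$ is imposed.

**Definition 1.** For $z\in Q^+$, let $F(z)$ be the right side of (1). Let $I$ be the closure of the interval $F(Q^+)$, and let $\ell$ be its length. The *tight interval* $I^*$ is the closed convex hull of the values $F(z)$, $z\in Q^+$, for which a single stochastic matrix $A$ obeying Assumption 1 satisfies $Az_c=p_c$ for all $c$. A bound is *valid* if it contains $I^*$.

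Always $I^*\subseteq I\subseteq I_0$. If $A$ is known, then $I=I^*$. Otherwise $I$ is the relaxation of [1], applied to each of the four cells.

We will use one boundary convention. Suppose $z\in Q$ has $\psi_u=0$ only where $\omega_u=0$, and read those terms of (1) as zero. Mixing $z$ with a point of $Q^+$ shows that $F(z)\in I$.

### 3.2 Objective function

Write $\mu_u(z)=\theta_u/\psi_u=f(y\mid x,u)$, so that $F=f(y,X=x)+\langle\omega,\mu\rangle$. Every term of $F$ is concave in $z_1$ and convex in $z_2$, and these two vectors vary independently. Hence the curvatures of different terms cannot cancel.

**Theorem 1 (stability).** For all $z,z'\in Q^+$ and all $\omega\in\Omega$,

$$
\sum_u\omega_u\big(\mu_u(z)-\mu_u(z')\big)^2\le16\,\ell .
$$

The proof is in Appendix A.1. Fix any $z^\circ\in Q^+$ and put $\mu^\circ=\mu(z^\circ)$.

**Corollary 1.** Let $A$ be known. Then $f(Y_x=y)$ is point identified if and only if

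1. $\theta_u=\mu^\circ_u\psi_u$ on $Q$, for every $u$ with $\max_{\Omega}\omega_u>0$, and
2. $\langle\omega,\mu^\circ\rangle$ is constant on $\Omega$.

Both conditions can be checked by linear programming. If some $z\in Q$ is strictly positive, they hold if and only if $A$ is reversible.

### 3.3 Identification of ACE

Suppose some $z\in Q$ has $\psi>0$ and $\omega>0$. Let $\ell_{\rm ACE}$ be the length of the range of $f(Y_x=y)-f(Y_{x'}=y)$ over such $z$.

**Corollary 2.** $\ell\le\ell_{\rm ACE}+8\sqrt{\ell_{\rm ACE}}$, and the same holds for the other arm. For known $A$, the ACE is therefore identified exactly when both arms satisfy Corollary 1.

## 4 Algorithm

### 4.1 Framework of PI-LC

Our method is Partial Identification via Local Certificates (PI-LC). It freezes the ratios at $\mu^\circ$ and bounds the resulting error by examining $k$ latent states at a time.

> **Algorithm 1 (PI-LC).** Input: $p_1,\dots,p_4$, $\underline A$, $\overline A$, and an accuracy $\eta\in(0,1]$.
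>
> 1. Compute $J=\textbf{Reference}()$.
> 2. For $k=1,\dots,2r$: compute $D_k=\textbf{Certificate}(k)$. If $4rD_k\le k\eta^2$, return $J+[-\eta,\eta]$.
> 3. Return $\textbf{Enumeration}()$.

The algorithm does not need to know $\ell$.

### 4.2 Internal functions of PI-LC

Cut $[0,1]$ into closed grid intervals of length $h=1/\lceil4r/\eta\rceil$. A *$k$-box* consists of a set $S$ of at most $k$ states and a grid interval $[a_u,a_u+h]$ for each $u\in S$. It is *feasible* if some $z\in Q^+$ satisfies

$$
a_u\psi_u\le\theta_u\le(a_u+h)\psi_u\qquad(u\in S).
$$

One linear program decides feasibility, by maximizing $\min_u\psi_u$.

**1) Reference().** Find $z^\circ\in Q^+$ and return $J=f(y,X=x)+\{\langle\omega,\mu^\circ\rangle:\omega\in\Omega\}$.

**2) Certificate($k$).** For a box, let $e_u$ be the largest distance from $\mu^\circ_u$ to a point of $[a_u,a_u+h]$. Return the maximum of $\sum_{u\in S}\omega_ue_u^2$ over feasible $k$-boxes and $\omega\in\Omega$.

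**3) Enumeration().** Return

$$
f(y,X=x)+\Big[\min\sum_{u\in S}\omega_ua_u,\ \max\sum_{u\in S}\omega_u(a_u+h)\Big].
$$

Both extrema range over feasible $2r$-boxes and over $\omega\in\Omega$ supported in $S$.

## 5 Theoretical analysis

**Theorem 2.** Under Assumptions 1 and 2, PI-LC returns an interval that contains $I$ and whose endpoints are within $\eta$ of those of $I$. It solves at most

$$
(2d/\eta)^{O\left(1+\min\{r,\ r\ell/\eta^2\}\right)}
$$

linear programs of polynomial size.

The proof is in Appendix A.2, and its idea is as follows. An extreme $\omega$ is supported on at most $2r$ states. By Theorem 1, any $k$ of these contribute $O(\ell)$ to the squared error. Level $k$ therefore certifies an error of order $\sqrt{r\ell/k}$.

For fixed $\eta$, the running time is polynomial when $r\ell=O(1)$. It is $\exp(O(m^{1-\gamma}\log m))$ when $d=O(m)$ and $\ell\le m^{-\gamma}$. The next theorem shows that neither statement can be improved by a power of $m$. The randomized Exponential Time Hypothesis (ETH) says that no randomized algorithm decides 3SAT with $n$ clauses in time $2^{o(n)}$.

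**Theorem 3.** Consider instances with known $A$, with $d=O(m)$, and with $f(X\ne x)=1/2$. Let $\varepsilon>0$.

(a) It is NP-hard to distinguish $I^*=I_0$ from $\ell\le m^{-1+\varepsilon}$, for every $\varepsilon<1$.

(b) Let $0<\gamma<1-\varepsilon$. Under the randomized ETH, no algorithm distinguishes $I^*=I_0$ from $\ell\le m^{-\gamma}$ in time $\exp(m^{1-\gamma-\varepsilon})$.

The proof is in Appendix A.3.

**Remark 1.** When $I^*=I_0$, every valid bound contains $I_0$. So unless P = NP, every polynomial-time valid method has inputs on which it excludes no point of $I_0$, although the data determine the effect to within $m^{-1+\varepsilon}$. This applies to any polynomial-time truncation of the methods in [1, 6].

## 6 Further discussions and extensions

### 6.1 Discussion on positivity

The instances of Theorem 3 have very small cell probabilities. Excluding these changes the answer.

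In this subsection we also allow $Q$ to include any linear constraints on the marginal $f(U)=\sum_cz_c$. The interval $I$ and its length $\ell$ refer to this smaller set. Put $M_u=\max_Q\sum_cz_c(u)$ and $\Delta=\overline A-\underline A$.

**Definition 2.** The *margin* is the largest $\delta$ for which some $z^\circ\in Q$ satisfies, for every $c$,

$$
z_c^\circ\ge\delta M,\qquad \overline Az_c^\circ-p_c\ge\delta\Delta M,\qquad p_c-\underline Az^\circ_c\ge\delta\Delta M.\tag{2}
$$

The margin is computable by linear programming. If a validation study supplies both $A$ and $f(U)$, the margin is at least the smallest true conditional probability of a cell given $U=u$.

**Theorem 4.** (a) If $\delta>0$, a polynomial-time algorithm returns an interval that contains $I$ and whose endpoints are within $105\,\delta^{-4}\ln(6m+3)\,\ell$ of those of $I$.

(b) Assume $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{(\log\log n)^{O(1)}})$. For an absolute constant $C$, no polynomial-time algorithm distinguishes $I^*=I_0$ from $\ell\le C/\ln m$. This holds with $A$ known and $\delta\ge1/8$, whether or not $f(U)$ is given.

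For any fixed lower bound $\delta\le 1/8$ on the margin, the optimal approximation ratio is thus $\Theta(\log m)$, however large $d$ is. The proof is in Appendix A.4.

### 6.2 Discussion on partial observability

When $\underline A\ne\overline A$, our algorithms approximate the relaxed interval $I$. No such guarantee is possible for $I^*$.

**Theorem 5.** Under Assumption 1, it is NP-hard to distinguish $I^*=\{1/2\}$ from $I^*=I_0=[1/4,3/4]$.

The proof is in Appendix A.5. Some relaxation, such as the one in [1], is therefore unavoidable for a polynomial-time method unless P = NP.

### 6.3 Discussion on scope

The results concern exact population inputs, and the lower bounds are worst-case statements. We do not claim that the dependence on $\eta$ or $\delta$ is optimal. The algorithms have not been tested numerically.

## 7 Conclusions

With a known irreversible proxy, an average effect can be nearly identified only if the outcome probabilities within the latent strata are nearly identified too. This makes short intervals cheap to certify. The cost is exponential in the rank of the proxy times the length of the interval, and that exponent is essentially optimal. Positivity reduces the loss of a polynomial-time method to a logarithmic factor. Uncertainty about the transition matrix can make the loss total.

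## Appendices

Appendices A.1 and A.2 prove the stability inequality and analyze PI-LC. Appendix A.3 proves the matching lower bound. Appendices A.4 and A.5 prove the extensions. Auxiliary symbols are local to each proof.

### A.1 The proof of Theorem 1 and its corollaries

**Theorem 1.** The vector $\mu$ depends only on $(z_1,z_2)$. By continuity, we may assume that $z_1,z_1'$ lie in the relative interior of $Q_1$, and $z_2,z_2'$ in that of $Q_2$. Such points have maximal support, so every pairing of them has $\psi>0$.

Fix $\omega$ and $z_2$. Put $\nu=1-\mu(z_1,z_2)$ and $\nu'=1-\mu(z_1',z_2)$. Since $1-\mu=z_2/(z_1+z_2)$, its value at the midpoint of $z_1$ and $z_1'$ is the harmonic mean $2\nu\nu'/(\nu+\nu')$. All three values vanish where $z_2(u)=0$, and we omit those states. Hence

$$
\ell\ \ge\ F\Big(\frac{z_1+z_1'}2\Big)-\frac{F(z_1)+F(z_1')}2
=\sum_u\omega_u\frac{(\nu_u-\nu_u')^2}{2(\nu_u+\nu'_u)}
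\ \ge\ \frac14\sum_u\omega_u(\nu_u-\nu_u')^2 .
$$

So replacing $z_1$ by $z_1'$ moves $\mu$ by at most $2\sqrt\ell$ in $L^2(\omega)$. Next replace $z_2$ by $z_2'$. The same computation applies, with $\mu$ in place of $1-\mu$ and the opposite sign. The triangle inequality gives a total of $4\sqrt\ell$. ∎

**Corollary 1.** The two conditions make $F$ constant. Conversely, suppose $\ell=0$. Theorem 1 gives condition 1 on $Q^+$, which is dense in $Q$. Varying $\omega$ alone gives condition 2.

If $A$ is reversible, $Q$ is a single point. If it is not, and $z$ is strictly positive, adding a small nonzero vector of $\ker A$ to $z_1$ changes some $\mu_u$. This violates condition 1. ∎

**Corollary 2.** Let $F'$ denote $f(Y_{x'}=y)$. It is affine in $(z_1,z_2)$, so $F-F'$ has the same midpoint differences as $F$ in these variables. Thus Theorem 1 holds with $\ell_{\rm ACE}$ in place of $\ell$, and symmetrically for the other arm.

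By Cauchy–Schwarz, changing $(z_1,z_2)$ moves $F$ by at most $4\sqrt{\ell_{\rm ACE}}$. Changing $(z_3,z_4)$ moves $F'$ by at most the same amount, so it moves $F$ by at most $\ell_{\rm ACE}+4\sqrt{\ell_{\rm ACE}}$. Add the two bounds. ∎

### A.2 The proof of Theorem 2

At a vertex of $Q_c$, the constraint columns on the support are linearly independent, so the support has size at most $r$. A linear function on $\Omega$ therefore attains its extrema at points with at most $2r$ nonzero entries.

**Step 2 is correct.** Since $Q$ is a product, $J\subseteq I$. Fix $z\in Q^+$, and choose a maximizer of $\omega\mapsto\sum_u\omega_u(\mu_u(z)-\mu^\circ_u)^2$ with support of size at most $2r$. Split its support into at most $\lceil2r/k\rceil\le4r/k$ sets of size at most $k$. On each set, $\mu(z)$ lies in a feasible box, so that set contributes at most $D_k$.

If the test in Step 2 succeeds, the maximum is at most $\eta^2$. Since $\sum_u\omega_u\le1$, Cauchy–Schwarz gives $|\langle\omega,\mu(z)-\mu^\circ\rangle|\le\eta$ for all $\omega\in\Omega$. Hence $J\subseteq I\subseteq J+[-\eta,\eta]$.

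**Step 3 is correct.** For fixed $\mu(z)$, the extrema of $\langle\omega,\mu(z)\rangle$ are attained on supports of size at most $2r$. On such a support, $\mu(z)$ lies in a feasible box. So the output contains $I$. Conversely, every value considered by Enumeration() is within $h\le\eta$ of a value of $F$.

**Running time.** If $z$ witnesses the feasibility of a box, then $e_u\le|\mu_u(z)-\mu^\circ_u|+h$. Theorem 1 gives $D_k\le32\ell+2h^2$. Therefore

$$
\frac{4rD_k}k\le\frac{128\,r\ell}k+\frac{\eta^2}2 .
$$

The loop stops once $k\ge256\,r\ell/\eta^2$, if it has not ended earlier. In particular, Step 3 is reached only if $2r<256\,r\ell/\eta^2$. There are at most $(1+d/h)^k$ boxes at level $k$, and $1/h\le5d/\eta$. Each box needs $O(1)$ linear programs. ∎

### A.3 The proof of Theorem 3

We first turn linear systems into proxies. Let $D$ be a rational matrix with rows $D_1,\dots,D_N$. Choose a rational $\epsilon>0$ with $\epsilon|D_{ju}|\le1$ for all entries. Let $A(D)$ have the rows $(\mathbf 1^T+\epsilon D_j)/(2N)$, and one further row that makes every column sum to one. This is a transition matrix with $m=N+1$, and

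$$
\ker A(D)=\ker D\cap\mathbf 1^\perp.\tag{A.1}
$$

**Lemma 1.** Let $P\subseteq[0,1]^{n'}$ be a nonempty rational polytope given by $N$ constraints. Let $1\le k<n\le n'$, and let $\rho\in(0,1]$ be rational. In polynomial time one can construct an instance with known $A$, with $f(X\neq x)=1/2$, with $m\ge n$, and with $m,d=O(n'+N)$, such that:

(i) if some $\beta\in P$ vanishes on $k$ of its first $n$ coordinates, then $I^*=I_0$;

(ii) if every $\beta\in P$ has at most $j$ of its first $n$ coordinates below $\rho$, then $\ell\le(j+2)/k$.

*Proof.* Add slack variables to write $P=\{\beta\ge0:E\beta=b\}$, where one equation fixes $\mathbf 1^T\beta$. Then $E\beta=0$ and $\beta\geq0$ force $\beta=0$. Let $\beta_{[n]}$ denote the first $n$ coordinates, and put $\tau=\rho/n$.

Consider nonnegative vectors $\xi=(o,g,\bar g,\beta)$ with $o,g,\bar g\in\mathbb R^n$, and the linear map

$$
D\xi=\big(o-g-\beta_{[n]},\ \ g+\bar g,\ \ \mathbf 1^Tg,\ \ E\beta\big).
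$$

Define three nonnegative fibers of this map:

$$
\begin{aligned}
R_1&:\ D\xi=(0,\ \tau\mathbf 1,\ \tau(n-k),\ 0),\\
R_2&:\ D\xi=(0,\ \tau\mathbf 1,\ \tau(n-k),\ b),\\
R_3&:\ D\xi=(0,\ \mathbf 1,\ k,\ 0).
\end{aligned}
$$

The latent states are the coordinates of $\xi$. The mass of a state is its coordinate times a weight. The weight is $1$ on $o$ and $\beta_{[n]}$, it is $\tau$ on $g$ and $\bar g$, and it is $2$ on the rest of $\beta$. The total mass equals

$$
\mathbf 1^T(o-g-\beta_{[n]})+\mathbf 1^Tg+\tau\mathbf 1^T(g+\bar g)+2\cdot\mathbf 1^T\beta ,
$$

which is a linear function of $D\xi$. Express $D$ in mass coordinates. By (A.1), the matrix $A=A(D)$ has the same fibers as $D$.

Scale $R_1$ and $R_2$ by a common factor so that their masses sum to $1/2$. These are $Q_1$ and $Q_2$. Let $Q_3=Q_4$ be $R_3$ scaled to mass $1/4$. Define $p_c$ as the image of $Q_c$ under $A$.

Delete the coordinates of $\beta$ that vanish on all of $P$; they vanish in every fiber. Points of $R_1$ or $R_2$ with constant $g$ are positive on $o$, $g$ and $\bar g$. Together with a relative interior point of $P$, this gives Assumption 2.

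(i) Suppose $\beta$ vanishes on $S\subseteq[n]$, where $|S|=k$. Take $\omega$ from the point $(o,g,\bar g)=(\mathbf 1_S,\mathbf 1_S,\mathbf 1_{S^c})$ of $R_3$. The choice $(g,\bar g)=\tau(\mathbf 1_{S^c},\mathbf 1_S)$ gives a point of $R_1$. With this $\beta$, it also gives a point of $R_2$. Both points vanish on the support of $\omega$.

Pair either point with a point of the other fiber that has constant $g$. On the support of $\omega$, one pairing gives $\mu=0$ and the other gives $\mu=1$. So both endpoints of $I_0$ belong to $I$.

(ii) We have $o_i\le\tau$ on $R_1$ and $o_i\ge\beta_i$ on $R_2$. Hence $\mu\le\tau/\rho$ at all but $j$ of the states $o_i$. On $R_3$, each of these states has mass at most $1$, and together they have mass $k$. The remaining states have mass $\tau n$. Before scaling, therefore,

$$
0\le\langle\omega,\mu\rangle\le j+k\tau/\rho+\tau n\le j+2,
$$

while the total mass of $\omega$ is at least $k$. ∎

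**The proof of (a).** For every $\varepsilon'>0$, it is NP-hard to distinguish $n$-vertex graphs with an independent set of size $n^{1-\varepsilon'}$ from graphs with none larger than $n^{\varepsilon'}$ [10]. Given a graph, put

$$
P=\Big\{\beta\in[0,1]^n:\ \sum_{v\sim u}(1-\beta_v)\le n\beta_u\ \text{ for all }u\Big\}.
$$

For every independent set $S$, we have $\mathbf 1-\mathbf 1_S\in P$. Conversely, the coordinates of any $\beta\in P$ that lie below $\rho=1/(2n)$ form an independent set. Indeed, for two adjacent such vertices, the left side would exceed $1/2$ and the right side would not.

Apply Lemma 1 with $k=\lceil n^{1-\varepsilon'}\rceil$ and $\varepsilon'=\varepsilon/3$. Since $m=\Theta(n)$, case (ii) gives $\ell\le m^{-1+\varepsilon}$ for large $n$. ∎

**The proof of (b).** We encode label cover by sparse solutions, as in [12], and amplify by random sampling, as in [13].

We use the following theorem of Moshkovitz and Raz [11]. For every constant $G$, a 3SAT formula of size $n_0$ reduces in polynomial time to a bipartite graph with $N=n_0^{1+o(1)}$ edges. Its alphabets have size at most a constant $R\ge2$, and each edge $e=(v,u)$ has a map $\pi_e$ from the labels of $v$ to those of $u$. If the formula is satisfiable, some labeling respects every $\pi_e$. Otherwise, every labeling respects at most a fraction $1/G$ of them.

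Put $\gamma'=\gamma+\varepsilon/2$, and choose $G$ with $\gamma'(1-2/G)>\gamma$. Set

$$
n=\lceil N^{1/(1-\gamma')}\rceil,\qquad T=\lceil(R/G)\ln(n/N)\rceil,\qquad\rho=1/(RT).
$$

Give each vertex a probability vector $\xi_v$ on its labels. For each edge $e=(v,u)$, require that $\pi_e$ push $\xi_v$ forward to $\xi_u$. If these constraints are infeasible, the formula is unsatisfiable and we stop.

For each $i\le n$, independently sample $T$ pairs $(u,a)$. Here $u$ is the right endpoint of a uniform edge, and $a$ is uniform in $[R]$. Unused labels have $\xi_u(a)=0$. Let $\beta_i$ be the average of $\xi_u(a)$ over the $i$th sample. The pairs $(\beta,\xi)$ form a polytope with $O(n)$ variables and constraints.

*Satisfiable case.* Take the point masses of a perfect labeling. Each $\beta_i$ vanishes independently with probability

$$
q=(1-1/R)^T\ge e^{-2T/R}\ge e^{-1}(N/n)^{2/G}.
$$

Since $nq\to\infty$, with high probability at least $k=\lfloor nq/2\rfloor$ of the $\beta_i$ vanish.

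*Unsatisfiable case.* For a feasible $\xi$, put $H_u=\{a:\xi_u(a)\ge1/R\}$. Each left vertex has a label of weight at least $1/R$. Along every edge $(v,u)$, this label is mapped into $H_u$. Label each $u$ uniformly from $H_u$. The soundness bound and Jensen's inequality give

$$
1/G\ge\mathbb E_e\,|H_u|^{-1}\ge1/\mathbb E_e|H_u| .
$$

Now fix any family $(H_u)$ with $\mathbb E_e|H_u|\ge G$. The number of samples containing no pair with $a\in H_u$ is binomial, with mean at most $ne^{-GT/R}\le N$. By the Chernoff bound, it exceeds $j=(R+6)N$ with probability at most $2^{-j}$. There are at most $2^{RN}$ families. So with high probability, every feasible $\beta$ has at most $j$ coordinates below $\rho$.

Lemma 1 now gives $m=\Theta(n)$. In the satisfiable case, $I^*=I_0$. In the unsatisfiable case, for large $n$,

$$
\ell=O\big((N/n)^{1-2/G}\big)\le m^{-\gamma}.
$$

Finally, $m^{1-\gamma-\varepsilon}=O(N^{(1-\gamma-\varepsilon)/(1-\gamma')})\le n_0^{1-c}$ for some $c>0$ and large $n_0$. An algorithm as in (b) would contradict the randomized ETH. ∎

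### A.4 The proof of Theorem 4

#### A.4.1 The algorithm

Let $z^\circ$ satisfy (2) with some $\delta>0$, and put $\rho^\circ=\omega^\circ/\psi^\circ$. Define

$$
B=\{v:\ |v|\le M,\ \mathbf 1^Tv=0,\ |\overline Av|\le\Delta M,\ |\underline Av|\le\Delta M\},\qquad
\kappa=\max_{v\in B}\sum_u\frac{v_u^2}{M_u}.
$$

We use the doubly robust linearization [14],

$$
\Lambda(z)=f(y,X=x)+\sum_u\big[\mu^\circ_u\omega_u+\rho_u^\circ(\theta_u-\mu_u^\circ\psi_u)\big].
$$

**Lemma 2.** $|F-\Lambda|\le5\kappa/\delta^2$ on $Q^+$, and $\ell\ge\delta^2\kappa$.

*Proof.* Direct expansion gives

$$
F-\Lambda=\sum_u\frac{(\theta_u-\mu^\circ_u\psi_u)(\omega_u-\rho^\circ_u\psi_u)}{\psi_u}.\tag{A.2}
$$

Let $v$ be a sum of some of the $z_c$, and let $p$ be the corresponding sum of the $p_c$. Then $0\le v\le M$, and both $\overline Av-p$ and $p-\underline Av$ lie between $0$ and $\Delta M$. Hence $z_1-z_1^\circ$, $z_2-z_2^\circ$ and $\omega-\omega^\circ$ all belong to $B$.

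Fix a state $u$ and drop its index. Let $s$ be the largest absolute value of these three differences at $u$. Then

$$
|\theta-\mu^\circ\psi|\le\min(s,\psi),\qquad|\omega-\rho^\circ\psi|\le(1+2\rho^\circ)s\le s/\delta .
$$

Since $\psi\ge\psi^\circ-2s$, we have $\min(s/\psi,1)\le3s/\psi^\circ\le3s/(2\delta M)$. The term at $u$ is thus at most $3s^2/(2\delta^2M)$ in absolute value. Summing gives at most $9\kappa/(2\delta^2)$.

For the second claim, let $v\in B$ attain $\kappa$. Move $\pm\delta v$ from $z^\circ_3$ to $z_1^\circ$, or from $z_3^\circ$ to $z^\circ_2$. These four tables keep the marginal of $U$, and by (2) they lie in $Q^+$. The $u$th term of (A.2) equals

$$
-\delta^2(1-\mu_u^\circ)(1+\rho_u^\circ)\frac{v_u^2}{\psi_u}\ \text{ for the first pair},\qquad
\delta^2\mu_u^\circ(1+\rho_u^\circ)\frac{v_u^2}{\psi_u}\ \text{ for the second}.
$$

The mean of $\Lambda$ over either pair is $\Lambda(z^\circ)$. Since $\psi\le M$, the means of $F$ over the two pairs differ by at least $\delta^2\kappa$. ∎

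Substitute $v_u=M_u\phi_u$. Then $\kappa$ is the maximum of $\sum_uM_u\phi_u^2$, subject to $\|\phi\|_\infty\le1$ and $N=2m+1$ constraints $|\langle a_j,\phi\rangle|\le b_j$. Its semidefinite relaxation is

$$
\hat\kappa=\max\Big\{\sum_uM_uZ_{uu}:\ Z\succeq0,\ Z_{uu}\le1,\ a_j^TZa_j\le b_j^2\Big\}.
$$

Gaussian rounding [15] loses a factor $O(\log(m+d))$. A total-sensitivity argument in the style of [16] removes $d$.

**Lemma 3.** $\kappa\le\hat\kappa\le10\ln(3N)\,\kappa$.

*Proof.* The first inequality is clear. Let $H$ consist of the $\min(N,d)$ states with the largest $M_u$. A vertex of $\{\|\phi\|_\infty\le1,\ \langle a_j,\phi\rangle=0\ \forall j\}$ has at least $d-N$ entries equal to $\pm1$. Hence $\sum_{u\notin H}M_u\le\kappa$.

Define the linear map $\Gamma\phi=((\langle a_j,\phi\rangle)_j,\phi_H)$. Give its range the norm $\|y\|_*=\min\{\|\phi\|_\infty:\Gamma\phi=y\}$. Let $y_i^*$ be the coordinate functionals of an Auerbach basis of this space. With $\mathbf e_u$ the unit vectors,

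$$
\sum_u\|\Gamma\mathbf e_u\|_*\le\sum_i\sum_u|y_i^*(\Gamma\mathbf e_u)|=\sum_i\max_{\|\phi\|_\infty\le1}y^*_i(\Gamma\phi)\le2N .
$$

Let $g\sim\mathcal N(0,Z)$ for an optimal $Z$. Put $g'_j=\langle a_j,g\rangle/b_j$, with $g_j'=0$ when $b_j=0$. Let $V=\max(\|\Gamma g\|_*,\max_j|g_j'|)$. Some $\phi$ has $\Gamma\phi=\Gamma g$ and $\|\phi\|_\infty\le V$. It lies in $V$ times the feasible set and agrees with $g$ on $H$. Hence $\sum_{u\in H}M_ug_u^2\le\kappa V^2$.

For any $T>0$, truncating at level $T$ gives

$$
V\le T+\sum_u\|\Gamma\mathbf e_u\|_*(|g_u|-T)_++\sum_j(|g_j'|-T)_+ .
$$

All these Gaussians have variance at most one, so each positive part has $L^2$ norm at most $e^{-T^2/4}$. With $T=2\sqrt{\ln 3N}$, we get $\mathbb EV^2\le(T+1)^2\le9\ln3N$. Thus $\hat\kappa\le\kappa+9\ln(3N)\kappa$. ∎

Restrict the semidefinite program to the subspace where $\langle a_j,\phi\rangle=0$ whenever $b_j=0$. If this subspace is zero, then $\kappa=\hat\kappa=0$. Otherwise the program is bounded and contains a ball whose radius has polynomial bit length. The ellipsoid method then finds $\kappa'\in[\hat\kappa,2\hat\kappa]$ in polynomial time.

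Return

$$
\Big[\min_Q\Lambda-5\kappa'/\delta^2,\ \max_Q\Lambda+5\kappa'/\delta^2\Big].
$$

By Lemmas 2 and 3, this interval contains $I$. Each endpoint has error at most $5(\kappa'+\kappa)/\delta^2\le105\,\delta^{-4}\ln(6m+3)\,\ell$. This proves (a). ∎

#### A.4.2 The lower bound

**Lemma 4.** Let $p_c=A\mathbf 1/(4d)$ for all $c$. If $\ker A$ contains some $\sigma\in\{\pm1\}^d$, then $I^*=I_0=[1/4,3/4]$. This holds even if $f(U)$ is known to be uniform.

*Proof.* For small $\epsilon>0$, take

$$
4d\,(z_1,z_2,z_3,z_4)=\big(\mathbf 1+\sigma,\ \mathbf 1+(1-\epsilon)\sigma,\ \mathbf 1-(1-\epsilon)\sigma,\ \mathbf 1-\sigma\big).
$$

This table is compatible with the data, has uniform marginal, and has $\psi>0$. Where $\sigma_u=1$, we have $\omega_u=\epsilon/(4d)$. Elsewhere $\mu_u=0$. So $F\to1/4$ as $\epsilon\to0$. Exchanging $z_1$ and $z_2$ gives $F\to3/4$. ∎

The next lemma is an auxiliary tool. Related logarithmic hardness results appear in [17, 18]. We need a form with an exact sign vector, so we give a proof. It uses the subspace encoding of [19] and smooth parallel repetition [20].

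**Lemma 5.** A reduction running in time $n^{(\log\log n)^{O(1)}}$ maps a 3SAT formula to a rational subspace $K\subseteq\mathbb R^{d_0}$ with the following properties. If the formula is satisfiable, $K$ contains a vector in $\{\pm1\}^{d_0}$. Otherwise, every $v\in K\cap[-1,1]^{d_0}$ has $\|v\|_2^2/d_0=O(1/\ln d_0)$.

*Proof.* By the PCP theorem [21], we may assume that the formula has $n$ clauses, each on three distinct variables, and is either satisfiable or a constant fraction away from satisfiable. In the latter case, Raz's theorem [22] gives a constant $\alpha<1$ such that the $j$-fold clause-versus-variable game has value at most $\alpha^j$ for every $j$.

Let $t$ be the least power of two above $\ln n\,(\ln\ln n)^4$. Put

$$
L=\lceil4\ln t/(1-\alpha)\rceil,\qquad k=L^4,\qquad\beta=L^{-3}.
$$

*The game.* One prover receives a uniform tuple $C$ of $k$ clauses. Its answer $b$ is one of the $7^k$ tuples of satisfying assignments. The other prover receives $q$, obtained by replacing each clause, independently with probability $\beta$, by a uniform one of its variables. They win if its answer is the restriction $b|_q$.

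Condition on the replaced positions and on the clauses elsewhere. This shows that in the unsatisfiable case the value is at most $(1-\beta(1-\alpha))^k\le t^{-4}$.

*The subspace.* Give each $C$ a vector $\xi_C\in\mathbb R^{7^k}$. Let $P_{C,q}$ be the push-forward under $b\mapsto b|_q$. Impose the linear condition that $y_q=P_{C,q}\xi_C$ depends only on $q$. A *test* is a number $\sum_b\sigma(b)\xi_C(b)$, where $\sigma$ is of one of two kinds:

1. a parity of some of the $3k$ bits of $b$;
2. $\sigma(b)=\varsigma_{h(b)}s(b)$, where $\varsigma\in\{\pm1\}^t$ is arbitrary, $h$ ranges over a pairwise independent family of maps into $[t]$, and $s$ ranges over a 4-wise independent family of signs.

We use standard families of size $(7^kt)^{O(1)}$, so the number of tests is $D_1=e^{O(t)}$.

By Parseval's identity, each $\|P_{C,q}\xi_C\|^2$ is an average of squared parity tests. Hence $\Phi=\mathbb E_q\|y_q\|^2$ is a weighted average of such squares. Its weights are multiples of $1/D_0$, where $D_0=(24L^3n)^k$.

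List every test once, and append $tD_0D_1$ parity tests in the proportions of these weights. Let $K$ be the space of all such lists. Then $d_0=e^{O(t)}$. A satisfying assignment gives unit coordinate vectors $\xi_C$, for which every test equals $\pm1$.

Now suppose that the formula is unsatisfiable and all tests lie in $[-1,1]$. The mean square of the list is at most $\Phi+1/t$, so it suffices to show $\Phi=O(1/t)$. Fix $C$, and write $\xi=\xi_C$ and $G=\mathbb E_{q\mid C}P_{C,q}^TP_{C,q}$. Then $\Phi=\mathbb E_C\langle\xi,G\xi\rangle$. The parity tests give $\|\xi\|\le1$ and $\|y_q\|\le1$.

*Step 1: $G\xi$ has small entries.* We have $(G\xi)(b)=\mathbb E_{q\mid C}\,y_q(b|_q)$. Let the first prover choose $b$ to maximize $|(G\xi)(b)|$. Let the second answer $a$ with probability at least $y_q(a)^2$. Jensen's inequality gives $\mathbb E_C\|G\xi\|_\infty^2\le t^{-4}$.

*Step 2: the small entries of $\xi$ have small norm.* Let $\xi'$ keep the entries of $\xi$ with absolute value at most $1/t$. We claim that $\|\xi'\|^2\le6/t$, and we may assume $\|\xi'\|^2\ge1/t$.

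Put $V_i=\sum_{h(b)=i}\xi'(b)^2$. Pairwise independence gives $\mathbb EV_i=\|\xi'\|^2/t$ and $\mathbb EV_i^2\le2(\mathbb EV_i)^2$. By Hölder's inequality, $\mathbb E\sqrt{V_i}\ge\|\xi'\|/\sqrt{2t}$. Maximize over $\varsigma$ and apply the fourth-moment Khintchine inequality:

$$
1\ge\sum_i\mathbb E\Big|\sum_{h(b)=i}s(b)\xi(b)\Big|\ge\frac1{\sqrt3}\sum_i\mathbb E\sqrt{V_i}\ge\sqrt{t/6}\,\|\xi'\| .
$$

*Step 3: large eigenvalues of $G$ contribute little.* We have $G=\bigotimes_{i\le k}(\mathrm{Id}+\beta N_i)$. Each $\mathrm{Id}+N_i$ is an average of three matrices consisting of all-ones blocks of sizes $3$ and $4$. So the eigenvalues $\nu$ of $N_i$ lie in $[-1,3]$. Since $L\beta\le1/2$,

$$
(1+\beta\nu)^L\le e^{L\beta\nu}\le(1+L\beta\nu)\,e^{9/k}.
$$

Thus $G^L\preceq e^9\bigotimes_i(\mathrm{Id}+L\beta N_i)$. The last product is again an average of the matrices $P_{C,q}^TP_{C,q}$, now with replacement rate $L\beta$. Hence $\langle\xi,G^L\xi\rangle\le e^9$. For $\lambda\ge0$ we have $\lambda^2\le2\lambda+2^{2-L}\lambda^L$, so

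$$
\|G\xi\|^2\le2\langle\xi,G\xi\rangle+2^{2-L}e^9 .
$$

*Conclusion.* Since $\|\xi-\xi'\|_1\le t$, Steps 2 and 3 give

$$
\langle\xi,G\xi\rangle\le\|\xi'\|^2+\tfrac14\|G\xi\|^2+t\|G\xi\|_\infty
\le\frac6t+\tfrac12\langle\xi,G\xi\rangle+2^{-L}e^9+t\|G\xi\|_\infty .
$$

Rearrange, average over $C$, and use Step 1. This yields $\Phi=O(1/t)$. ∎

**The proof of (b).** Put $K'=\{(v,-v):v\in K\}$ and $d=2d_0$. Since $K'\perp\mathbf 1$, (A.1) gives a transition matrix $A$ with kernel $K'$ and $d_0\le m\le d+1$. Let $p_c=A\mathbf 1/(4d)$.

Every feasible $z_c$ has the form $(\mathbf 1+\phi)/(4d)$ with $\phi\in K'$ and $\phi\ge-\mathbf 1$. The doubling forces $|\phi|\le\mathbf 1$. Hence $1/d\le M_u\le2/d$, and $z_c^\circ=\mathbf 1/(4d)$ satisfies (2) with $\delta=1/8$. This remains true if the uniform marginal is given.

If the formula is satisfiable, Lemma 4 gives $I^*=I_0$. Otherwise, Lemma 5 gives $\kappa=O(1/\ln m)$. The vectors $\mu^\circ$ and $\rho^\circ$ are constant, so $\Lambda$ depends only on the cell totals and is constant on $Q$. Lemma 2 then gives $\ell\le640\kappa=O(1/\ln m)$. ∎

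### A.5 The proof of Theorem 5

The argument is related to the hardness of testing an interval matrix for singularity [23]. We reduce from Partition: given integers $s_1,\dots,s_n$ with $n\ge2$, decide whether some $\sigma\in\{\pm1\}^n$ has $\sum_is_i\sigma_i=0$.

Take $d=2n$ states with coordinates $v_i$ and $v_i'$. Let the rows of $D$ be the linear forms

$$
v_i+v'_i,\qquad\sum_is_iv_i,\qquad v_i-e_iv_{i+1}-e_i'v'_{i+1},
$$

where indices are cyclic and $e_i,e'_i\in[-1/2,1/2]$. Each parameter occupies its own entry. Use one scale $\epsilon$ in the definition of $A(D)$, and bound its last row between $0$ and $1$. The matrices $A(D)$ are then exactly the stochastic matrices in an entrywise box. Let $D^\circ$ have all parameters equal to zero, and put $p_c=A(D^\circ)\mathbf 1/(4d)$.

A vector in $\ker D$ satisfies $|v_i|=|e_i-e_i'|\,|v_{i+1}|\le|v_{i+1}|$ for every $i$. So all the $|v_i|$ are equal, and a nonzero kernel vector yields a partition.

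Suppose there is no partition. By (A.1), every allowed matrix is reversible, so the four vectors $z_c$ coincide in every compatible model. Such a model exists, namely $A(D^\circ)$ with $z_c=\mathbf 1/(4d)$. Hence $I^*=\{1/2\}$.

Suppose $\sigma$ is a partition. Choose $e_i=-e'_i=\sigma_i\sigma_{i+1}/2$. Then $A(D)\mathbf 1=A(D^\circ)\mathbf 1$ and $(\sigma,-\sigma)\in\ker A(D)$. Lemma 4 gives $I^*=I_0$. ∎
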